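# Nearly Optimal Bounds for VC Dimension of Sigmoidal Neural Networks with Unbounded Weights and Slightly Noisy Thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

Karpinski and Macintyre bounded the VC dimension of a sigmoidal network with $\ell$ programmable parameters and $m$ nodes by $O(\ell^2m^2)$. We consider layered networks that must classify correctly when their thresholds are perturbed by noise of size $\rho$. For any $\rho\ge 2^{-\mathrm{poly}(\ell m)}$ we lower the bound to $O(\ell m\log \ell m)$, and to $O(\ell\log \ell m)$ at fixed depth. The first bound is optimal up to the logarithm, and the second is optimal. Weights and inputs are arbitrary real numbers, and the bounds depend on $\rho$ only through $\log\log(1/\rho)$.

## Introduction

For networks with activation function $\sigma(z)=1/(1+e^{-z})$, the VC dimension is $O(\ell^2m^2)$ by [KM95], [KM97], and it can be $\Omega(\ell^2)$ by [KS97]. In terms of the number $W$ of weights, this leaves a long-standing question:

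> Is the right order $W^2$ or $W^4$? At fixed depth, is it $W\log W$?

We answer this, up to a logarithm, for layered networks whose classifications survive a very small uncertainty in the thresholds. Write $\mathrm{VC}_\rho(A)$ for the VC dimension of an architecture $A$ of depth $L$ under threshold noise of size $\rho$ (Section 1 has the definition). We prove

$$
\mathrm{VC}_\rho(A)=O\big(\ell\cdot\min\{m+L\lambda,\ L^3\lambda\}\big),\qquad \lambda=\log\big(\ell+m+\log(1/\rho)\big).
$$

For $\rho=2^{-\mathrm{poly}(W)}$ this is $O(W^2\log W)$ in general and $O(W\log W)$ at fixed depth. Even for $\rho=2^{-2^W}$ it is $O(W^3)$.

We do not lower the exponent of [KM95] for $\rho=0$, and we do not treat its polynomial gates or edges that skip layers. For noiseless layered networks, our result says that shattering polynomially more points than the known constructions do would require thresholds accurate to exponentially many digits (Corollary 8).

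Earlier improvements restrict something else. Bartlett [B98] bounds the weights. Bartlett and Williamson [BW96], and Li, Reichman, Williams and Wu [LRWW26], treat one hidden layer with discrete inputs. The effect of analog noise on VC dimension was studied by Maass and Orponen [MO98]. The closest work is that of Fatollahi Pour and Ashtiani [FA22], who add noise to the *outputs* of each layer. Their covering bounds are independent of the size of the weights and logarithmic in the inverse noise level.

Noise on the outputs erases the tails of $\sigma$, but noise on the thresholds does not. A value $\sigma(z)\approx e^z$ keeps its relative accuracy however small it is, and a large weight can amplify it. Successive layers can therefore build towers of exponentials, and one cannot simply replace $\sigma$ by a uniform approximation.

Our method trades these exponentials for logarithms of linear forms in the weights. Only $O(\ell)$ orders of magnitude occur in each layer, and we treat their logarithms as new parameters. The count of magnitudes was suggested by the valuation inequality of Wilkie [W96]. The final counting follows Goldberg and Jerrum [GJ95] and Bartlett, Maiorov and Meir [BMM98]. Newman's rational approximation, which we also use, was applied to networks in [T17].

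## 1 Preliminaries

We write $\log$ for the logarithm to base 2. All implied constants are absolute.

A *layered architecture* $A$ has layers $1,\dots,L$ of computation nodes. Layer $k$ has $m_k$ nodes, with $m_L=1$, and its own vector $y^{(k)}$ of $\ell_k\ge1$ real parameters. Put $m=\sum m_k$ and $\ell=\sum\ell_k$, so that $L\le\min(\ell,m)$. The *potential* of a node $v$ is

$$
z_v=w_{v0}+\sum_i w_{vi}x_i+\eta_v\quad(\text{layer }1),\qquad
z_v=w_{v0}+\sum_{u\in\text{layer }k-1}w_{vu}\,\sigma(z_u)+\eta_v\quad(\text{layer }k\ge2).
$$

Here $x$ is the real input vector and $\eta_v$ is the noise. Each weight or threshold $w$ of layer $k$ is either $0$ or a prescribed coordinate of $y^{(k)}$, so weights may be shared within a layer. The output $A(x,y,\eta)$ is 1 if the last potential is positive, and 0 otherwise.

For $0<\rho\le1$, a *$\rho$-noise* is a vector $\eta$ of independent random variables in $[-1,1]$, each with density at most $1/\rho$. The uniform distribution on $[-\rho,\rho]^m$ is an example.

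*Definition.* Let $\eta$ be uniform on $[-\rho,\rho]^m$. Inputs $x^1,\dots,x^N$ are *$\rho$-shattered* if for every $\chi\in\{0,1\}^N$ there is a $y\in\mathbf R^\ell$ with

$$
\Pr_\eta[A(x^j,y,\eta)=\chi_j]\ge 2/3\qquad(j\le N).
$$

$\mathrm{VC}_\rho(A)$ is the largest such $N$.

We need two classical results.

**Theorem 1** ([W68]; see [GJ95]). Any $s\ge1$ real polynomials of degree at most $\Delta\ge1$ in $P$ variables take at most $(8e\Delta s)^P$ sign vectors in $\{-,0,+\}^s$.

**Theorem 2** ([N64]). For $j\ge5$ there is a rational function of degree $O(j)$, without poles on $[-1,1]$, which is within $3e^{-\sqrt j}$ of $|s|$ on that interval.

## 2 The Main Result

**2.1** Fix $A$ and $0<\varepsilon,\rho\le1$. We shall simulate $A$, with error probability $\varepsilon$, by a class of small VC dimension. Put

$$
\beta=\frac{\varepsilon\rho}{4000\,\ell^2m^4},\qquad n=n_0+\ell+m+\lceil\ln(1/\beta)\rceil,
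$$

where $n_0$ is a sufficiently large absolute integer, and put

$$
\delta=e^{-n^3},\qquad G=n^4,\qquad K=2n^5,\qquad T=n^6 .
$$

**2.2 Orders of magnitude.** Let $\mathcal F$ be a finite set of linear forms on $\mathbf R^q$, where $q\le n$, with integer coefficients of modulus at most $2n$. Fix $\xi\in\mathbf R^q$.

Sort the forms with $f(\xi)\ne0$ by $|f(\xi)|$. Cut the list wherever two consecutive moduli have ratio greater than $e^G$. Call the pieces *clusters*, and number them $1,\dots,p$ in increasing order. Let $c(f)$ be the cluster of $f$, with $c(f)=0$ if $f(\xi)=0$. For $c\ge1$, let $M_c$ be the least modulus in cluster $c$, and put

$$
\varphi_f=f(\xi)/M_{c(f)}\qquad(c(f)\ge1).
$$

**Lemma 3.**

(a) We have $p\le q$, and $1\le|\varphi_f|\le e^K$ whenever $c(f)\geq 1$.

(b) One can attach to $\xi$ a finite object, its *skeleton*, and a vector $\mu$ of at most $q-p$ real numbers, as follows. The skeleton determines $p$, every $c(f)$, and affine functions $\Lambda_f$ such that
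$$|\Lambda_f(\mu)-\varphi_f|\le\delta\qquad(c(f)\ge1).$$
As $\xi$ varies, at most $(O(n|\mathcal F|))^q$ skeletons occur.

*Proof.* Suppose $f\in\mathcal F$ is written as $\sum\gamma_gg$ with linearly independent $g\in\mathcal F$. By Cramer's rule,

$$
\sum|\gamma_g|\le n\cdot n!\,(2n)^n\le e^{n^2}. \tag{1}
$$

Consequently:

$(*)$ If $f(\xi)\ne0$ and $|f(\xi)|>e^G|g(\xi)|$ for all $g$ in a subset of $\mathcal F$, then $f$ is outside the span of that subset.

(a) Taking one form from each cluster gives an independent family by $(*)$. So $p\le q$.

Within cluster $c$, start with a form of modulus $M_c$. Pass repeatedly to the first form of the cluster whose modulus exceeds $e^G$ times the current one. Each step multiplies the modulus by at most $e^{2G}$, and by $(*)$ at most $q$ forms are visited. Hence every modulus in the cluster is at most $e^{2qG}M_c\le e^KM_c$.

(b) From the forms that vanish at $\xi$, choose a basis of their span. Extend it by forms of cluster 1 until it spans that cluster too, then by forms of cluster 2, and so on. By $(*)$, the first form taken from cluster $c$ can be one of modulus $M_c$. Call it the leader of the cluster.

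The skeleton consists of this ordered basis, the cluster number of each member, and the signs of the leaders. This gives the stated count. The vector $\mu$ lists the values $\varphi_g$ for those basis forms which are not leaders and do not vanish at $\xi$.

Expand $f=\sum\gamma_gg$ in the basis. Only forms with $c(g)\le c(f)$ occur. If $c(f)\ge1$, then one with $c(g)=c(f)$ does occur, by $(*)$. Thus the skeleton determines $c(f)$. Put

$$
\Lambda_f=\sum_{c(g)=c(f)}\gamma_g\varphi_g .
$$

This is affine in $\mu$, since $\varphi_g=\pm1$ is recorded for each leader. By (1), the omitted terms contribute at most $e^{n^2-G}\le\delta$ to $\varphi_f$. $\square$

**2.3 Queries and offsets.** Fix $y$. Working down from the output, we attach to each layer $k$ real numbers $a^{(k)}_1,\dots,a^{(k)}_{p_k}$, its *offsets*. They depend on $y$ alone. Start with $p_L=1$ and $a_1^{(L)}=0$.

A *query* of layer $k$ is an expression

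$$
Q=a_i^{(k)}-a_j^{(k)}+s z_v+s'z_{v'},
$$

where $v,v'$ lie in layer $k$ and $s,s'\in\{-1,0,1\}$. In particular $\pm z_v$ is a query.

Let $k\ge2$. For $u$ in layer $k-1$, let $b_u$ be 1 if $z_u>0$ and 0 otherwise, and let $t_u=\sigma(-|z_u|)$. Then $\sigma(z_u)=b_u+(1-2b_u)t_u$. Therefore

$$
Q=f_0+\sum_uf_ut_u+\nu, \tag{2}
$$

where

$$
\begin{aligned}
f_0&=a_i^{(k)}-a_j^{(k)}+s\Big(w_{v0}+\sum_ub_uw_{vu}\Big)+s'\Big(w_{v'0}+\sum_ub_uw_{v'u}\Big),\\
f_u&=(1-2b_u)(sw_{vu}+s'w_{v'u}),\\
\nu&=s\eta_v+s'\eta_{v'}.
\end{aligned}
$$

For fixed $b$, the coefficients $f_0$ and $f_u$ are integer linear forms in

$$
\xi^{(k)}=(1,\,y^{(k)},\,a^{(k)})\in\mathbf R^{q_k},\qquad q_k=1+\ell_k+p_k .
$$

Their coefficients have modulus at most $2m$. Let $\mathcal F_k$ consist of these forms, for all queries of layer $k$ and **all** $b\in\{0,1\}^{m_{k-1}}$, together with the form $f_*=1$.

Apply 2.2 to $\mathcal F_k$ and $\xi^{(k)}$. Let $p_{k-1}$ be the number of clusters, and define

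$$
a_c^{(k-1)}=\ln M_c .
$$

Lemma 3 gives $p_{k-1}\le 1+\ell_k+p_k$. By downward induction, all the $p_k$, and the $q_k$ for $k\ge2$, are at most $\ell+L\le\min(2\ell,n)$. So the lemma applies at every step. There are at most $36\ell^2m^2$ queries in all, and $|\mathcal F_k|\le2^{m_{k-1}}n^{O(1)}$.

**2.4 Noise prevents cancellation.** Fix $x$ as well. For a query as in (2), put

$$
S(Q)=1+|f_0|+\sum_u|f_u|t_u .
$$

Call $\eta$ *good* if

- $|z_v|\ge\beta$ for every node $v$, and
- $S(Q)\le(1+|Q-\nu|)/\beta$ for every query of layers $2,\dots,L$.

**Lemma 4.** For every $x$ and $y$, a $\rho$-noise is good with probability at least $1-\varepsilon$.

*Proof.* Conditioning on the earlier layers shows that $\Pr[|z_v|<\beta]\le2\beta/\rho$.

Put $\alpha=3m\beta\le1$. Take a query $Q$ of layer $k\ge2$ and a node $u$ of layer $k-1$, and fix all the noise except $\eta_u$. The offsets and the other nodes of layer $k-1$ do not depend on $\eta_u$. Hence

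$$
Q-\nu=\text{constant}+g\,\sigma(z_u),\qquad |g|=|f_u|.
$$

Let $\tau$ be the maximum of $t_u$ over $\eta_u\in[-1,1]$. Since $\ln t_u$ is 1-Lipschitz in $z_u$, we have $\sigma'(z_u)=t_u(1-t_u)\ge\tau/(2e^2)$ throughout this interval. Consider the event

$$
|Q-\nu|<\alpha|f_u|t_u. \tag{3}
$$

It is empty if $g=0$. Otherwise it implies $|Q-\nu|<\alpha|g|\tau$, which confines $\eta_u$ to an interval of length at most $4e^2\alpha<30\alpha$. So (3) has probability at most $30\alpha/\rho$.

If (3) holds for no $u$, then $\sum_u|f_u|t_u\le m|Q-\nu|/\alpha$. Bounding $|f_0|$ by means of (2), we get

$$
S(Q)\le1+3m|Q-\nu|/\alpha=1+|Q-\nu|/\beta .
$$

The total probability of failure is at most $(2m+36\ell^2m^2\cdot m\cdot90m)\beta/\rho\le\varepsilon$. $\square$

**2.5 A rational simulation.** Write

$$
[s]=\max(-T,\min(T,s))=\tfrac12\big(|s+T|-|s-T|\big).
$$

By Theorem 2 with $j=16T^2$, there is a rational function $C$ of degree $O(T^2)$ with $|C(s)-[s]|\le\delta$ for $|s|\le e^{2T}$. We write it in lowest terms. Let $E$ be the Taylor polynomial of $e^s$ of degree $20T$. Its relative error for $|s|\le2T$ is at most $\delta$.

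The simulator is given $x$, $\eta$, $y^{(1)}$ and $a^{(1)}$. For each $f\in\mathcal F_k$ it may ask for $c(f)$ and, if $c(f)\ge1$, for a number $\hat\varphi_f$ with $|\hat\varphi_f-\varphi_f|\le\delta$. Going up through the layers, it computes an estimate $\langle Q\rangle$ of $[Q]$ for every query $Q$.

In layer 1 it computes $\langle Q\rangle=[Q]$ exactly, by comparing $Q$ with $\pm T$.

In layer $k\ge2$ it first sets $b_u=1$ if $\langle z_u\rangle>0$, and $b_u=0$ otherwise, for each $u$ in layer $k-1$. From then on it reads $|z_u|$ as $(2b_u-1)z_u$.

For a query (2), let $J$ be the set of those indices $u$, among $*$, $0$ and the nodes of layer $k-1$, with $c(f_u)\ge1$. Note that $*\in J$. Abbreviate $c(f_u)$ and $\varphi_{f_u}$ to $c(u)$ and $\varphi_u$. For a node $u$ put $\theta_u=1+e^{-|z_u|}$. For $u\in\{*,0\}$ put $z_u=0$ and $t_u=\theta_u=1$. The ratio of two terms is then

$$
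R_{u'u}:=\frac{|f_{u'}|t_{u'}}{|f_u|t_u}=\frac{|\varphi_{u'}|\,\theta_u}{|\varphi_u|\,\theta_{u'}}\;e^{Q_{u'u}},
\qquad
Q_{u'u}=a^{(k-1)}_{c(u')}-a^{(k-1)}_{c(u)}-|z_{u'}|+|z_u| .
$$

The offsets were chosen so that $Q_{u'u}$ is a query of layer $k-1$. These ratios determine $Q$. Indeed, put

$$
\pi_u=\frac{|f_u|t_u}{S(Q)}=\frac1{1+\sum_{u'\in J\setminus\{u\}}R_{u'u}},\qquad
X=\sum_{u\in J\setminus\{*\}}\operatorname{sgn}(\varphi_u)\,\pi_u .
$$

Then $Q=X/\pi_*+\nu$.

The simulator evaluates these formulas with three substitutions:

- $\hat\varphi_u$ for $\varphi_u$;
- $E(\langle-|z_u|\rangle)$ for $e^{-|z_u|}$ in $\theta_u$;
- $E(\langle Q_{u'u}\rangle)$ for $e^{Q_{u'u}}$.

Denote the results by $\hat\theta,\hat R,\hat\pi,\hat X$. The simulator sets

$$
\langle Q\rangle=C(\hat X/\hat\pi_*+\nu).
$$

Its output is 1 if its estimate of the last potential is positive, and 0 otherwise.

**Lemma 5.** If $\eta$ is good, the simulator never divides by zero, and it outputs $A(x,y,\eta)$.

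*Proof.* Put $\delta_k=e^{2n(k-1)}\delta$. Since $L\le n$, we have $\delta_k<e^{-n}\le\beta$. We show by induction that

$$
|\langle Q\rangle-[Q]|\le\delta_k\quad\text{for all queries of layer }k. \tag{4}
$$

Since $|z_v|\ge\beta$, (4) implies that the signs of the potentials of layer $k$ are found correctly. For $k=L$ this gives the lemma.

The case $k=1$ is clear. Assume (4) for $k-1$, and write $\delta'=\delta_{k-1}$. The bits $b_u$ are then correct.

First, $\hat\theta_u=\theta_u(1+O(\delta'))$. This is immediate if $|z_u|\le T$. Otherwise $e^{-|z_u|}$ and its substitute both lie in $(0,\delta]$.

Next, $1\le|\varphi_u|\le e^K$ and $T-K\ge2n^3$. So there are three cases for a ratio.

- If $|Q_{u'u}|\le T$, then $\hat R_{u'u}=R_{u'u}(1+O(\delta'))$.
- If $Q_{u'u}>T$, then $\hat R_{u'u}$ and $R_{u'u}$ are both at least $1/\delta$.
- If $Q_{u'u}<-T$, then both lie in $(0,\delta]$.

If the second case occurs for some $u'$, then $\pi_u$ and $\hat\pi_u$ both lie in $(0,\delta]$. If it does not, their denominators are at least 1 and agree to relative error $O(m\delta')$. In either event,

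$$
\hat\pi_u>0,\qquad|\hat\pi_u-\pi_u|=O(m\delta'),\qquad|\hat X-X|=O(m^2\delta').
$$

Both $(X,\pi_*)$ and $(\hat X,\hat\pi_*)$ lie in the open upper half-plane. Because $\eta$ is good,

$$
|X|+\pi_*=\frac{|Q-\nu|+1}{S(Q)}\ge\beta .
$$

The polar angles of the two vectors therefore differ by $O(m^2\delta'/\beta)$. As $|\nu|\le2$, the function $\psi\mapsto[\cot\psi+\nu]$ is Lipschitz on $(0,\pi)$ with constant $1+(T+2)^2$. Hence

$$
\big|[\hat X/\hat\pi_*+\nu]-[Q]\big|=O(m^2T^2\delta'/\beta).
$$

Finally, every $\hat R_{u'u}$ is at most $4e^{T+K}$. So $|\hat X/\hat\pi_*+\nu|\le e^{2T}$, and applying $C$ adds an error of at most $\delta$. The total error is $O(n^{14}e^n\delta')\le e^{2n}\delta'$, which proves (4). All the divisors used were nonzero. $\square$

**2.6 Counting.** We now encode the simulator's data by a finite object and a few real numbers. We then let the real numbers vary freely, forgetting that some of them were logarithms of others.

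To define the simulator for all such codes, we make it compute with formal fractions of polynomials in the real numbers of the code, without cancelling. It takes the sign of a fraction to be the sign of numerator times denominator. This changes nothing on a run without division by zero.

Once the outcomes of all sign tests are fixed, each estimate in layer $k$ is given by an arithmetic formula of size $n^{O(1)}$ in the $\hat\varphi_f$ and the estimates of layer $k-1$. In both codes below, $\hat\varphi_f$ is a quotient of affine functions. So every polynomial tested has degree $n^{O(L)}$.

Fix $N$ pairs $(x^j,\eta^j)$. Let $\Pi(N)$ be the number of output vectors that the simulator produces on them as the code varies.

*First code.* The finite part is the sequence of skeletons for layers $L,\dots,2$. By Lemma 3(b), the logarithm of the number of such sequences is

$$
\sum_{k\geq 2} O\big(\ell(m_{k-1}+\log n)\big)=O\big(\ell(m+L\log n)\big).
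$$

The real part consists of $y^{(1)}$, $a^{(1)}$ and the vectors $\mu$ of all the layers. We take $\hat\varphi_f=\Lambda_f(\mu)$. The number of real coordinates telescopes, and is at most

$$
\ell_1+p_1+\sum_{k=2}^L(1+\ell_k+p_k-p_{k-1})=\ell+L\le2\ell .
$$

Fix the skeletons. Partition the space of real parts by the signs of all the $\Lambda_f$, and of $Q\pm T$ for all first-layer queries on the $N$ pairs. These are at most $(2^m+N)n^{O(1)}$ affine functions.

Within one class of this partition, fix $j$ and a hypothetical value of the bit $b_u$ at every node. Each $\langle z_v\rangle$ is then a fixed formal fraction. Over all these choices there are at most $Nm2^m$ fractions. Their signs determine the actual bits layer by layer, and hence the outputs. Two applications of Theorem 1 give

$$
\log\Pi(N)=O\big(\ell(\log N+m+L\log n)\big). \tag{5}
$$

*Second code.* The finite part is $(p_1,\dots,p_L)$, for which there are at most $n^L$ choices. The real part consists of $y$, all the offsets, and the positive numbers $M_c$ of all the layers. It has $O(\ell L)$ coordinates.

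The simulator finds $c(f)$ from the signs of $f(\xi^{(k)})$ and $f(\xi^{(k)})\pm M_c$. If $f(\xi^{(k)})\neq0$, it takes the largest $c$ with $M_c\le|f(\xi^{(k)})|$, or $c=1$ if there is none. It uses $\hat\varphi_f=f(\xi^{(k)})/M_{c(f)}$.

We fix the outcomes of the tests in $2L$ rounds, for all $N$ pairs at once. The first round fixes the comparisons in layer 1. For each $k\ge2$, one round fixes the bits of layer $k-1$, and the next fixes the signs and clusters of the forms selected by these bits. The last round fixes the outputs.

Given the outcomes of the earlier rounds, each round tests at most $Nn^{O(1)}$ fixed polynomials of degree $n^{O(L)}$. By Theorem 1,

$$
\log\Pi(N)=O\big(\ell L^2(\log N+L\log n)\big). \tag{6}
$$

**Theorem 6.** Let $A$ be a layered architecture and $0<\varepsilon,\rho\le1$. Put

$$
\lambda=\log\Big(\ell+m+\log\frac1{\varepsilon\rho}\Big),\qquad V=\ell\cdot\min\{m+L\lambda,\ L^3\lambda\}.
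$$

There is a class $\mathcal H$ of $\{0,1\}$-valued functions of $(x,\eta)$, of VC dimension $O(V)$, with the following property. For every $y\in\mathbf R^\ell$ there is an $h_y\in\mathcal H$ such that, for every input $x$ and every $\rho$-noise $\eta$,

$$
\Pr_\eta[h_y(x,\eta)\ne A(x,y,\eta)]\le\varepsilon .
$$

*Proof.* Let $\mathcal H$ be the class of simulators under either code, and let $h_y$ be given by the code of $y$. This code depends on neither $x$ nor $\eta$, so Lemmas 4 and 5 give the error bound.

If $N$ pairs are shattered, then $N=\log\Pi(N)$. Since $\ell,L\le n$, (5) yields $N=O(\ell(m+L\log n))$ and (6) yields $N=O(\ell L^3\log n)$. Now $\log n=O(\lambda)$, and we choose the better code. $\square$

## 3 Application to VC dimension and learning

**Theorem 7.** For every layered architecture $A$ and every $0<\rho\le1$,

$$
\mathrm{VC}_\rho(A)=O\big(\ell\cdot\min\{m+L\lambda,\ L^3\lambda\}\big),\qquad\lambda=\log\big(\ell+m+\log(1/\rho)\big).
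$$

*Proof.* Apply Theorem 6 with $\varepsilon=1/24$. Suppose $x^1,\dots,x^N$ are $\rho$-shattered, with parameters $y(\chi)$. For all $\chi$ and $j$,

$$
\Pr_\eta[h_{y(\chi)}(x^j,\eta)=\chi_j]\ge\tfrac23-\tfrac1{24}=\tfrac58 .
$$

By averaging, some fixed $\eta$ gives agreement on at least $5/8$ of the pairs $(\chi,j)$. For at least $1/7$ of the vectors $\chi$, the agreement then holds in at least $9N/16$ coordinates.

By Hoeffding's inequality, one output vector agrees this well with at most $2^Ne^{-N/128}$ vectors $\chi$. So $\mathcal H$ produces at least $e^{N/128}/7$ output vectors on the pairs $(x^j,\eta)$. Comparing with (5) or (6) gives $N=O(V)$. $\square$

**Corollary 8.** Suppose the noiseless network shatters $N$ inputs, using weight vectors whose classifications are unchanged when each threshold is moved by at most $\rho$. Then $N$ obeys the bound of Theorem 7. In particular, at fixed depth there are constants $c,c'>0$ such that

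$$
N\ge c'\ell\log(\ell+m)\quad\text{implies}\quad\rho\le2^{-2^{cN/\ell}}.
$$

*Proof.* The inputs are $\rho$-shattered. For the last assertion, solve the bound $N=O(\ell L^3\lambda)$ for $\rho$. $\square$

*Note:* If the output threshold is a parameter of its own, every shattered set satisfies the hypothesis for some $\rho>0$. One lowers that threshold slightly, so that no output potential vanishes, and uses continuity.

### 3.1 Sharpness.

*Fixed depth.* There are two-layer threshold networks with $m\le\ell$ and VC dimension $\Omega(\ell\log\ell)$ [AB99, Theorem 6.4]. On a shattered set, adjust the thresholds to avoid ties, multiply all weights and thresholds by a large number, and replace the step function $H$ by $\sigma$. The classifications then survive any noise in $[-1,1]^m$. So the bound $O(\ell\log\ell m)$ is attained.

*Arbitrary depth.* We use the bit extraction of [KS97] and [BMM98], keeping track of the precision. Take the $kt$ inputs $(e_j,i)$, where $e_j$ is a unit vector of $\mathbf R^k$ and $1\le i\le t$. Encode labels $\chi_{ji}$ in the weights

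$$
y_j=\sum_{i\le t}\chi_{ji}2^{-i}+2^{-t-1}.
$$

A linear gate in the first layer produces $r_0=y_j$. Starting from $o_0=0$, compute for $s=1,\dots,t$

$$
b_s=H(r_{s-1}-\tfrac12),\qquad r_s=2r_{s-1}-b_s,
$$

$$
o_s=H\big(2o_{s-1}+b_s+H(i-s+\tfrac12)-H(i-s-\tfrac12)-\tfrac32\big).
$$

Then $o_t=\chi_{ji}$. If identity gates carry values forward, this is a layered network of bounded width and depth $O(t)$. Its gate values are at most $t$ in modulus, its weights between gates are bounded, and every argument of $H$ has modulus at least $2^{-t-1}$.

Let $\alpha=2^{-\kappa t}$, where $\kappa$ is a large constant, and let $\rho\le\alpha^2$. Replace $H(z)$ by $\sigma(z/\alpha)$. Replace each linear gate $z$ by $(4/\alpha)(\sigma(\alpha z)-\frac12)$, absorbing the outer affine map into the next layer. With noise, each gate adds an error $O(\alpha t^3)$, and errors grow by a constant factor per layer. For large $\kappa$, every argument of $H$ therefore moves by less than $2^{-t-2}$, and the output is correct.

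Thus $\mathrm{VC}_\rho\ge kt$, with $\ell=k+O(t)$ and $m=O(t)$. For $k\ge t$ this is $\Omega(\ell m)$ at $\rho=2^{-O(m)}$, where Theorem 7 gives $O(\ell m\log\ell m)$.

### 3.2 Sample complexity.

Theorem 6 also controls all weight vectors at once, whether or not they classify reliably. Fix a $\rho$-noise and a distribution of labelled inputs. Let $\operatorname{er}(y)$ be the error probability of the noisy network. Let $\widehat{\operatorname{er}}(y)$ be its error on $N$ independent examples, averaged over the noise.

**Corollary 9.** Let $V$ be as in Theorem 6. A sample of size $N=O\big((V+\log(1/\gamma))/\varepsilon^2\big)$ suffices to ensure, with probability at least $1-\gamma$, that

$$
|\operatorname{er}(y)-\widehat{\operatorname{er}}(y)|\le3\varepsilon\qquad\text{for all }y\in\mathbf R^\ell .
$$

*Proof.* Both errors are continuous in $y$, so it suffices to consider rational $y$. Replacing the network by $h_y$ changes each error by at most $\varepsilon$.

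For a class of VC dimension $O(V)$, the expected supremum of the deviation between true and empirical error is $O(\sqrt{V/N})$ [DL01]. Apply this to the functions $h_y(\cdot,\eta)$ for each fixed $\eta$. By convexity, the same bound holds for the errors averaged over $\eta$.

Changing one example changes the supremum by at most $1/N$. By the bounded differences inequality, the supremum exceeds its mean by more than $\sqrt{\ln(1/\gamma)/(2N)}$ with probability at most $\gamma$. For the stated $N$, these two contributions total at most $\varepsilon$. $\square$

## References

- [AB99] M. Anthony and P. L. Bartlett, Neural Network Learning: Theoretical Foundations, Cambridge University Press, 1999.
- [B98] P. L. Bartlett, The Sample Complexity of Pattern Classification with Neural Networks, IEEE Trans. Information Theory **44** (1998), pp. 525–536.
- [BMM98] P. L. Bartlett, V. Maiorov and R. Meir, Almost Linear VC-Dimension Bounds for Piecewise Polynomial Networks, Neural Computation **10** (1998), pp. 2159–2173.
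- [BW96] P. L. Bartlett and R. C. Williamson, The VC Dimension and Pseudodimension of Two-Layer Neural Networks with Discrete Inputs, Neural Computation **8** (1996).
- [DL01] L. Devroye and G. Lugosi, Combinatorial Methods in Density Estimation, Springer, 2001.
- [FA22] A. Fatollahi Pour and H. Ashtiani, Benefits of Additive Noise in Composing Classes with Bounded Capacity, Proc. NeurIPS 2022.
- [GJ95] P. Goldberg and M. Jerrum, Bounding the Vapnik-Chervonenkis Dimension of Concept Classes Parameterized by Real Numbers, Machine Learning **18** (1995), pp. 131–148.
- [KM95] M. Karpinski and A. Macintyre, Polynomial Bounds for VC Dimension of Sigmoidal Neural Networks, ICSI Report TR-95-001, 1995.
- [KM97] M. Karpinski and A. Macintyre, Polynomial Bounds for VC Dimension of Sigmoidal and General Pfaffian Neural Networks, J. Computer and System Sciences **54** (1997), pp. 169–176.
- [KS97] P. Koiran and E. D. Sontag, Neural Networks with Quadratic VC Dimension, J. Computer and System Sciences **54** (1997), pp. 190–198.
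- [LRWW26] J. Li, D. Reichman, R. Williams and T. Wu, New Gate, Weight and Wire Complexity Bounds for Sigmoid Neural Networks, arXiv:2611.21910, 2026.
- [MO98] W. Maass and P. Orponen, On the Effect of Analog Noise in Discrete-Time Analog Computations, Neural Computation **10** (1998), pp. 1071–1095.
- [N64] D. J. Newman, Rational Approximation to $|x|$, Michigan Math. J. **11** (1964), pp. 11–14.
- [T17] M. Telgarsky, Neural Networks and Rational Functions, Proc. ICML 2017.
- [W68] H. E. Warren, Lower Bounds for Approximation by Nonlinear Manifolds, Trans. AMS **133** (1968), pp. 167–178.
- [W96] A. J. Wilkie, Model Completeness Results for Expansions of the Ordered Field of Real Numbers by Restricted Pfaffian Functions and the Exponential Function, J. AMS **9** (1996), pp. 1051–1094.
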